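\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Xopt}{\bar{\mathcal{X}}}
\newcommand{\xo}{\bar{x}}
\newcommand{\Mirror}{\mathcal{M}}
\newcommand{\C}{\mathbf{(C)}}
\newcommand{\Up}{\mathbf{(U_p)}}
\newcommand{\mul}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for the Exact Penalty Method\\ in Variationally Coherent Stochastic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
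The paper gives a short proof of the global convergence theorem of Jastrz\k{e}bski and Pytlak: stochastic mirror descent, applied to a variationally coherent exact penalty function, converges almost surely to a solution of the constrained problem. The proof writes the increment of the Fenchel coupling exactly, as an affine function of the reference point. The coefficients of its error term form three convergent series. This one fact yields both an optimal cluster point and the convergence of the whole sequence to that point. No recurrence theorem, supermartingale lemma or separability argument is needed, and the constraint qualification is dropped from the hypotheses. A few more lines cover weakly coherent problems.
\end{abstract}

\section{Introduction}

Constrained problems in statistics and learning often have to be solved from sampled gradients. An exact penalty moves the equality and inequality constraints into the objective. What remains is a non-differentiable problem over a convex set, to which stochastic mirror descent (SMD) can be applied. The main theorem of Jastrz\k{e}bski and Pytlak (Theorem 12 in \cite{jp}) states that, when the penalized problem is variationally coherent, the iterates converge almost surely to a solution of the constrained problem. Its smooth prototype, and the closest earlier result, is due to Zhou, Mertikopoulos, Bambos, Boyd and Glynn (Theorem 4.1 in \cite{zhou}).

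The argument of \cite{zhou}, which \cite{jp} adapts to Clarke's derivatives, has two stages. The first shows that the iterates return infinitely often to every neighborhood and every Fenchel zone of the solution set. It rests on a uniform bound for the drift away from that set (Lemma 11 in \cite{jp}) and on a law of large numbers for martingales (Proposition 3.4 in \cite{zhou}). The second stage applies Gladyshev's supermartingale lemma to the Fenchel coupling at a fixed solution. It is known that recurrence can be replaced by summability of the drift. This is what the Robbins--Siegmund theorem \cite{rs} provides; see also \cite{duchi} for convex problems and \cite{op} for smooth coherent problems with a unique minimizer.

When the solution is not unique, either route needs one more step. The coupling converges outside a null set that depends on the chosen solution, but its convergence has to be used at a \emph{random} solution. This step is left implicit in \cite{jp} and in the arXiv version of \cite{zhou}. For distances in a Hilbert space it is done with a countable dense set of solutions (Proposition 2.3 in \cite{cp}, and recently \cite{ccp}). That argument uses a common Lipschitz constant of the distance functions, whereas the linear parts of the Fenchel couplings may be unbounded.

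We replace all these steps by {\it Proposition \ref{prop}}. The one-step relation for the coupling is kept as an equality, and no expectation of it is taken. Its error term is affine in the reference point, so the convergence of the series of its coefficients settles all reference points at once. The rest is a deterministic argument on a single trajectory. The only limit theorem used is the convergence of $L^2$-bounded martingales.

The ingredients are known, and the contribution lies in combining them in this way. The bounds in {\it Lemma \ref{lem}} are those of Lemma 3.2 in \cite{zhou}. The identity there is the one-step form of the regret equality of online learning (Lemma 5 in \cite{op}). Arguing on the event where the weighted noise series converges is classical in stochastic approximation (\cite{kc}, \cite{davis}), and so is the Fej\'er-type passage from a cluster point to the limit (see \cite{cp}).

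Throughout, $\V$ is a finite-dimensional space with norm $\|\cdot\|$. Its dual is $\V^\star$, with norm $\|\cdot\|_\star$, and $\mul{y}{x}$ is the value of $y\in\V^\star$ at $x\in\V$.

\section{Problem Setup}

Let $\X\subset\V$ be non-empty, convex and compact, and let $E$, $I$ be finite index sets. The problem $\C$ is
\[
\min_{x\in\X}\ f(x)=\E[\varphi(x;\omega)]
\quad\text{subject to}\quad h_i(x)=0,\ i\in E,\qquad g_j(x)\le 0,\ j\in I.
\]
The assumptions on the data are those of \cite{jp}:
\begin{description}
\item[(A1)] For almost every $\omega$, the function $\varphi(\cdot\,;\omega)$ is of class $C^1$.
\item[(A2)] $\sup_{x\in\X}\E\|\nabla\varphi(x;\omega)\|_\star^2\le M^2<\infty$.
\item[(A3)] All $h_i$ and $g_j$ are of class $C^1$.
\end{description}
Let $N(x)$ be any fixed norm of the vector of violations $(g(x)_+,h(x))$. For a fixed $p\ge0$, the penalized problem $\Up$ is
\[
\min_{x\in\X}\ P(x):=f(x)+pN(x).
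\]
The function $f$ is $C^1$ on $\X$ and $N$ is locally Lipschitz (Appendix \ref{app:oracle}). In particular, the set $\Xopt=\arg\min_{\X}P$ is non-empty.

\subsection{Constraint Qualification}

Theorem 12 in \cite{jp} assumes that $p$ is so large that every local solution of $\Up$ is a local solution of $\C$. We keep this hypothesis. The theorem also assumes a constraint qualification {\bf (CQ)}, which we omit.

The omission matters. Definition 1 in \cite{jp} requires, at every $x\in\X$, admissible directions along which each constraint function has a negative derivative. No such direction exists at a minimizer of that function over $\X$. Read literally, {\bf (CQ)} therefore excludes every problem with $E\cup I\neq\emptyset$. Our proof makes no use of this observation, and Appendix \ref{app:example} gives a constrained problem that satisfies all the hypotheses we retain.

\subsection{Clarke's Generalized Gradient}

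\begin{definition}[Generalized Derivative and Gradient]
For a function $u$ that is Lipschitz near $x$,
\[
u^\circ(x;v)=\limsup_{x'\to x,\ t\downarrow0}\frac{u(x'+tv)-u(x')}{t},\qquad
\partial_Cu(x)=\{s\in\V^\star \mid \mul{s}{v}\le u^\circ(x;v)\ \ \forall v\in\V\}.
\]
\end{definition}

Since $f$ is $C^1$, we have
\begin{equation}\label{sumrule}
P^\circ(x;v)=\mul{\nabla f(x)}{v}+pN^\circ(x;v),\qquad \partial_CP(x)=\nabla f(x)+p\,\partial_CN(x).
\end{equation}
If $f$ is given only on $\X$, these formulas fix the meaning of $P^\circ$ and $\partial_C P$ on the boundary. The generalized derivative of a locally Lipschitz function is upper semicontinuous in the pair $(x,v)$ (Proposition 2.1.1 in \cite{clarke}). Hence $P^\circ$ is upper semicontinuous on $\X\times\V$.

\subsection{Variational coherence}

\begin{definition}[Variational Coherence, \cite{jp}]
The problem $\Up$ is variationally coherent if every $\xo\in\Xopt$ satisfies
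\begin{equation}\label{vc}
P^\circ(x;\xo-x)\le0\quad\text{for all }x\in\X,\quad\text{with equality only if }x\in\Xopt.
\end{equation}
\end{definition}

\subsection{The mirror descent algorithm}

Let $\psi:\X\to\R$ be continuous and strongly convex with a constant $K>0$, that is,
\begin{equation}\label{sc}
\psi(\lambda x+(1-\lambda)x')\le\lambda\psi(x)+(1-\lambda)\psi(x')-\tfrac K2\lambda(1-\lambda)\|x-x'\|^2
\end{equation}
for $x,x'\in\X$ and $\lambda\in[0,1]$. For $y\in\V^\star$, let $\psi^*(y)$ be the maximum of $\mul{y}{x}-\psi(x)$ over $x\in\X$, and let $\Mirror(y)$ be the unique maximizer. Starting from a given $Y_1$, SMD in its dual averaging form (\cite{ny}, \cite{nesterov}) computes
\begin{equation}\label{smd}
X_k=\Mirror(Y_k),\qquad Y_{k+1}=Y_k-\gamma_kG_k,\qquad k=1,2,\dots
\end{equation}
Here $\gamma_k>0$ are given step sizes, and $G_k$ is a subgradient of $\varphi(\cdot\,;\omega_k)+pN$ at $X_k$, for i.i.d.\ samples $\omega_k$. Put $\F_k=\sigma(\omega_1,\dots,\omega_{k-1})$. All we use about the oracle is that $X_k$ is $\F_k$-measurable, $G_k$ is $\F_{k+1}$-measurable, and, for some constant $B$,
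\begin{equation}\label{oracle}
s_k:=\E[G_k\mid\F_k]\in\partial_CP(X_k),\qquad \E\|G_k\|_\star^2\le B^2.
\end{equation}
The routine verification from {\bf (A1)}--{\bf (A3)} is in Appendix \ref{app:oracle}.

\begin{definition}[Fenchel Coupling]
For $x\in\X$ and $y\in\V^\star$, let $F(x,y)=\psi(x)+\psi^*(y)-\mul{y}{x}$.
\end{definition}

We write $F_k(x)=F(x,Y_k)$. By the definitions of $\psi^*$ and $\Mirror$,
\begin{equation}\label{zero}
F_k\ge0\ \text{ on }\X,\qquad F_k(X_k)=0.
\end{equation}
The last two assumptions of \cite{jp} are:
\begin{description}
\item[(A4)] If $\xo\in\Xopt$ and $\Mirror(y_k)\to\xo$, then $F(\xo,y_k)\to0$.
\item[(A5)] $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$.
\end{description}

\section{Convergence Analysis}

The analysis rests on the following statement, which does not involve coherence.

\begin{proposition}[Coupling plus accumulated drift]\label{prop}
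Assume {\bf (A1)}--{\bf (A3)} and {\bf (A5)}. There is an event of probability $1$ on which, for every $x\in\X$, the sequence
\begin{equation}\label{S}
S_n(x):=F_n(x)+\sum_{k<n}\gamma_k\mul{s_k}{X_k-x}
\end{equation}
has a finite limit.
\end{proposition}

To prove it, we first compute the effect of one iteration on the coupling.

\begin{lemma}[One step]\label{lem}
Let $r_k=F_{k+1}(X_k)$. Then $0\le r_k\le\gamma_k^2\|G_k\|_\star^2/(2K)$, and for all $x\in\X$
\begin{align}
F_k(x)&\ge\tfrac K2\|x-X_k\|^2,\label{growth}\\
F_{k+1}(x)-F_k(x)&=r_k+\gamma_k\mul{G_k}{x-X_k}.\label{step}
\end{align}
\end{lemma}

\begin{proof}
The function $F_k$ differs from $\psi$ by an affine function, so it satisfies (\ref{sc}). With $x'=X_k$ and (\ref{zero}), this gives $0\le\lambda F_k(x)-\frac K2\lambda(1-\lambda)\|x-X_k\|^2$. Divide by $\lambda$ and let $\lambda\downarrow0$ to obtain (\ref{growth}).

Both sides of (\ref{step}) are affine in $x$, have linear part $\gamma_kG_k$, and equal $r_k$ at $x=X_k$. Hence they coincide. Finally, $r_k\ge0$ by (\ref{zero}). Taking $x=X_{k+1}$ in (\ref{step}) and writing $t=\|X_{k+1}-X_k\|$, we get
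\[
r_k=\gamma_k\mul{G_k}{X_k-X_{k+1}}-F_k(X_{k+1})\le\gamma_k\|G_k\|_\star\,t-\frac K2t^2\le\frac{\gamma_k^2\|G_k\|_\star^2}{2K}.\qedhere
\]
\end{proof}

Recall the $L^2$ martingale convergence theorem (Section 12.1 in \cite{williams}): if $Z_k$ are real martingale differences with $\sum_k\E Z_k^2<\infty$, then $\sum_kZ_k$ converges almost surely. It applies coordinatewise in $\V^\star$.

\begin{proof}[Proof of Proposition \ref{prop}]
Let $U_k=G_k-s_k$. Summing (\ref{step}) over $k<n$ gives
\begin{equation}\label{key}
S_n(x)=F_1(x)+\sum_{k<n}r_k-\sum_{k<n}\gamma_k\mul{U_k}{X_k}+\Big\langle\sum_{k<n}\gamma_kU_k,\ x\Big\rangle .
\end{equation}
None of the three sums depends on $x$, so it is enough that each converges almost surely. The first has non-negative terms, and its expectation is at most $\frac{B^2}{2K}\sum_k\gamma_k^2<\infty$. The terms of the other two are martingale differences with second moments $O(\gamma_k^2)$, because $\E[U_k\mid\F_k]=0$, $\E\|U_k\|_\star^2\le4B^2$, and $X_k$ is $\F_k$-measurable with values in the bounded set $\X$.
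\end{proof}

We can now prove Theorem 12 of \cite{jp}, without {\bf (CQ)}.

\begin{theorem}[Global convergence]\label{main}
Assume {\bf (A1)}--{\bf (A5)}. Let $\Up$ be variationally coherent, and let $p$ be such that local solutions of $\Up$ are local solutions of $\C$. Then, almost surely, $\{X_k\}$ converges to a (possibly random) global minimum point of $\C$.
\end{theorem}

\begin{proof}
Fix a trajectory on which {\it Proposition \ref{prop}} holds and $s_k\in\partial_CP(X_k)$ for all $k$.

{\it Step 1.} For every $\xo\in\Xopt$, the definition of $\partial_CP$ and (\ref{vc}) give
\begin{equation}\label{drift}
\mul{s_k}{X_k-\xo}\ge-P^\circ(X_k;\xo-X_k)\ge0.
\end{equation}
So the sum in $S_n(\xo)$ is non-decreasing in $n$. It is bounded, since $S_n(\xo)$ converges and $F_n\ge0$. Therefore
\begin{equation}\label{both}
\sum_k\gamma_k\mul{s_k}{X_k-\xo}<\infty\qquad\text{and}\qquad\lim_nF_n(\xo)\ \text{ exists}.
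\end{equation}

{\it Step 2.} Fix one $\xo\in\Xopt$. Since $\sum_k\gamma_k=\infty$, there is a subsequence with $\mul{s_{k_j}}{X_{k_j}-\xo}\to0$. By compactness we may assume that $X_{k_j}\to z\in\X$. Upper semicontinuity and (\ref{drift}) give
\[
P^\circ(z;\xo-z)\ge\lim_jP^\circ(X_{k_j};\xo-X_{k_j})=0.
\]
Hence $z\in\Xopt$ by (\ref{vc}), and $F_{k_j}(z)\to0$ by {\bf (A4)}.

{\it Step 3.} Step 1 holds for every point of $\Xopt$, in particular for $z$. Thus $F_n(z)$ has a limit, which is $0$ by Step 2. By (\ref{growth}), $X_n\to z$.

{\it Step 4.} The point $z$ solves $\Up$, so it is feasible for $\C$ by the choice of $p$. Every feasible $x$ then satisfies $f(z)=P(z)\le P(x)=f(x)$.
\end{proof}

The same proposition gives Theorem 15 of \cite{jp}, which is stated there without proof. As in Section 5 of \cite{zhou}, the idea is to trap the iterates near a cluster point. Here this needs no further probabilistic estimate.

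\begin{definition}[Weak Variational Coherence, \cite{jp}]
The problem $\Up$ is weakly variationally coherent if (\ref{vc}) holds for at least one $\xo\in\Xopt$, and for each $z\in\Xopt$ there is $\varepsilon_z>0$ such that $P^\circ(x;z-x)\le0$ whenever $x\in\X$ and $\|x-z\|<\varepsilon_z$.
\end{definition}

\begin{theorem}[Convergence under weak coherence]
Theorem \ref{main} remains true if $\Up$ is only weakly variationally coherent.
\end{theorem}

\begin{proof}
Only Step 3 changes. Steps 1 and 2, applied to the distinguished point $\xo$, give $z\in\Xopt$ with $\liminf_nF_n(z)=0$. Let $0<\varepsilon<\varepsilon_z$. Since $S_n(z)$ converges, there is an index $m$ such that
\[
F_m(z)+\sup_{n\ge m}|S_n(z)-S_m(z)|<\tfrac K2\varepsilon^2.
\]
Let $n\ge m$, and suppose that $\|X_k-z\|<\varepsilon$ for $m\le k<n$ (an empty condition if $n=m$). For these $k$ we have $\mul{s_k}{X_k-z}\ge0$, as in (\ref{drift}). By (\ref{growth}) and (\ref{S}),
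\[
\tfrac K2\|X_n-z\|^2\le F_n(z)\le F_m(z)+S_n(z)-S_m(z)<\tfrac K2\varepsilon^2.
\]
By induction, $\|X_n-z\|<\varepsilon$ for all $n\ge m$. As $\varepsilon$ can be arbitrarily small, $X_n\to z$.
\end{proof}

\section{Summary}

The paper derives the almost sure convergence of SMD with an exact penalty from the identity (\ref{key}). Probability enters only through three series that do not depend on the reference point. Coherence then makes the accumulated drift monotone, and upper semicontinuity identifies an optimal cluster point, which must be the limit. This proves both stochastic convergence theorems of \cite{jp}, without the constraint qualification. The deterministic rules for updating the penalty parameter in Section 4 of \cite{jp} are a separate subject and are not considered here.

\appendix

\section{Verification of the Oracle Properties}\label{app:oracle}

For completeness, we check the standard consequences of {\bf (A1)}--{\bf (A3)} stated in Section 2.

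Let $\mu(x)=\E\nabla\varphi(x;\omega)$. By {\bf (A2)}, the family $\{\nabla\varphi(x;\cdot)\}_{x\in\X}$ is uniformly integrable, so {\bf (A1)} makes $\mu$ continuous on $\X$. Fubini's theorem gives
\[
f(x')-f(x)=\int_0^1\mul{\mu(x+t(x'-x))}{x'-x}\,dt,\qquad x,x'\in\X.
\]
Thus $f$ is $C^1$ on $\X$, with $\nabla f=\mu$.

By {\bf (A3)}, $N$ is a Lipschitz function of a $C^1$ map, so it is locally Lipschitz. Each set $\partial_CN(x)$ is non-empty, convex, compact and bounded in norm by the local Lipschitz constant (Proposition 2.1.2 in \cite{clarke}). Since $\X$ is compact, one bound $L$ serves all $x\in\X$.

The oracle returns $G_k=G(X_k;\omega_k)$, where $G(x;\omega)\in\nabla\varphi(x;\omega)+p\,\partial_CN(x)$ is a jointly measurable selection. For fixed $x$, the random vector $G(x;\omega)-\nabla\varphi(x;\omega)$ lies in the convex compact set $p\,\partial_CN(x)$, and hence so does its mean. By (\ref{sumrule}) and Minkowski's inequality,
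\[
\E\,G(x;\omega)\in\partial_CP(x),\qquad \E\|G(x;\omega)\|_\star^2\le(M+pL)^2.
\]
The map $\Mirror$ is continuous, being the unique maximizer of a jointly continuous function over a compact set. By induction, $X_k$ is $\F_k$-measurable and $G_k$ is $\F_{k+1}$-measurable. Since $\omega_k$ is independent of $\F_k$, conditioning on $\F_k$ gives (\ref{oracle}) with $B=M+pL$.

\section{An Example Satisfying the Hypotheses}\label{app:example}

Take $\X=[-1,1]^2$ and $\varphi(x;\omega)=-x_1+\mul{\omega}{x}$, where $\omega$ is centered and square integrable. Impose the constraint $x_1\le0$, and let $N(x)=(x_1)_+$ and $p=2$. Then {\bf (A1)}--{\bf (A3)} hold and $P(x)=|x_1|$. The local solutions of both $\Up$ and $\C$ form the segment $\Xopt=\{0\}\times[-1,1]$. For $\xo\in\Xopt$ we have $P^\circ(x;\xo-x)=-|x_1|$, which gives (\ref{vc}).

Let $\gamma_k=1/k$, so that {\bf (A5)} holds, and let $\psi=\frac12\|\cdot\|_2^2$. Then $w=\Mirror(y)$ is the projection of $y$ onto the square, and
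\[
F(\xo,y)=\tfrac12\|w-\xo\|_2^2+\mul{y-w}{w-\xo}.
\]
If $y_i\ne w_i$, then $w_i=\pm1$, and this forces $w_i=\xo_i$ once $w$ is close enough to $\xo$. The last term therefore vanishes for such $w$, and {\bf (A4)} holds.

\end{document}
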